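# Learning to Partially Defer without Teacher Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In token-level learning to defer, a rejector decides which tokens of a sequence an expert should write. Rayan and Tewari proved that a convex surrogate is Bayes consistent for this problem at a fixed deferral cost, assuming that a label-aware oracle supplies the contexts. We show that the resulting rejector can have almost maximal excess risk when it runs on its own contexts. We then give a convex surrogate that is consistent for the deployed system at all deferral prices simultaneously. Surrogate excess risk $\delta$ puts the area under the deferral curve within $4\sqrt\delta$ of optimal, for every length $L$ and every sequence loss in $[0,1]$. Our rejector first selects one of $L+1$ budget levels, and we prove that $\Omega(L)$ levels are necessary. For random experts, the optimal integrated error with $K$ levels is $\Theta(K^{-2})$, and a convex loss attains it. The full surrogate has $2^L$ terms but can be subsampled. With $q$ expert queries per training sequence, the bound becomes $O(\sqrt{2^L\delta/q})$. This is optimal among all bounded surrogates, convex or not, whose queries do not depend on the rejector.

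## 1 Introduction

Learning to Defer (L2D) lets a predictor pass difficult inputs to a costly expert (Madras et al., 2018; Mozannar and Sontag, 2020). For long outputs, it can be much cheaper to pass on only a few tokens. Rayan and Tewari (2025) formalized this idea, and their main theorem establishes Bayes consistency of a weighted binary surrogate for token-level deferral.

That theorem differs from the intended use in two respects. First, it measures risk under teacher forcing, where an oracle that knows the label makes all earlier deferral decisions. A deployed rejector makes those decisions itself. Second, it concerns one deferral cost, whereas rejectors are evaluated by sweeping a threshold over the whole cost-accuracy curve.

Both differences matter because generation branches. Deferring a token changes every later context. Moreover, as the expert becomes more expensive, the optimal decision at the first token can switch back and forth many times. Thresholding a single score cannot reproduce this, however the score is trained.

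We address the second difficulty by letting the rejector announce how many tokens it will defer before choosing which ones. One threshold controls both choices. Each pattern of deferrals is then selected by an interval of thresholds, and a convex loss can be built from the endpoints of these intervals.

Our contributions are the following.

- We give a convex surrogate that is consistent for the deployed risk at all prices (Theorem 3.3). It needs no teacher forcing, no positive lower bound on costs, and no decomposition of the loss over tokens. We also prove a generalization bound (Theorem 3.4).
- We extend the construction to sampled decoding and to experts with private information (Theorem 4.1).
- We prove matching lower bounds on the number of levels the rejector must choose among (Theorem 5.1) and on the tradeoff between expert queries and calibration (Theorem 5.2).

## 2 Background

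### 2.1 Learning to Partially Defer

Let $(x,y)\sim\mathcal P$. A fixed predictor $h$ and expert $e$ each map $(x,\hat y_{<j})$ to a token. They are deterministic unless stated otherwise. Outputs are padded to length $L$, and all functions and suprema are assumed measurable.

Rayan and Tewari (2025) charge $l(y,\hat y_j^h)\in[0,\bar l]$ for keeping token $j$ and $c_j(x,\hat y_{<j},y)\in[\bar c,\bar C]$ for deferring it, with $\bar c>0$. Their rejector defers when $r_j(x,\hat y_{<j})\ge0$, and their surrogate is

$$\frac1L\sum_{j=1}^L\big[\,l\,\phi(r_j)+c_j\,\phi(-r_j)\,\big].\tag{1}$$

The contexts are generated by the oracle that defers exactly when $l\ge c_j$. Their Theorem 3.2 states that, for classification-calibrated $\phi$, vanishing excess risk for (1) implies vanishing excess deferral risk *on these oracle contexts*.

We study the deployed system. A *pattern* $a\in\{0,1\}^L$ defers the positions with $a_j=1$. It determines an output $\hat y^a$ and histories $s_j^a=(x,a_{<j},\hat y^a_{<j})$. Its *fee* is $b_a=|a|/L$, where $|a|=\sum_ja_j$. Its *loss* $\ell_a\in[0,1]$ is any function of $(x,y,a,\hat y^a)$. One example is $1-\mathrm{ROUGE}$. Another is the average of the charges $l$ and $c_j$ along $\hat y^a$, divided by $\max(\bar l,\bar C)$.

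A *policy* $\pi$ chooses each $a_j$ from the current history, possibly at random. For $t\in[0,1]$, define

$$\mathcal R_t(\pi)=(1-t)\,\mathbb E\,\ell_a+t\,\mathbb E\,b_a,\qquad \mathcal R_t^*=\inf_\pi\mathcal R_t(\pi).$$

The parameter $t$ corresponds to the price $\lambda=t/(1-t)$. With the second example of a loss, $\mathcal R_0$ is the normalized objective of Rayan and Tewari with teacher forcing removed.

### 2.2 Consistent Losses

A rejector $r$ specifies one policy for each threshold $\theta\in(0,1]$, with risk $\mathcal R_t(r,\theta)$. Its *deferral curve* $F_r(\beta)$ is the infimum of the expected loss subject to expected fee at most $\beta$. The infimum is over mixtures of these policies and the policy that never defers. The optimal curve $F^*$ allows all policies. We write $\mathrm{AUDC}(r)$ and $\mathrm{AUDC}^*$ for the integrals of these curves over $[0,1]$.

**Definition 2.1 (Curve consistency).** Let

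$$D_r(t)=\inf_\theta\mathcal R_t(r,\theta)-\mathcal R_t^*,\qquad \operatorname{gap}(r)=\int_0^1D_r(t)\,dt .$$

A surrogate is *curve consistent* if, for every distribution, $\operatorname{gap}(r_n)\to0$ whenever the surrogate excess risk of $r_n$ tends to zero.

The gap controls every individual price as well as the area. The proof is in Appendix A.

**Lemma 2.2.** For every rejector, $\sup_tD_r(t)\le2\sqrt{\operatorname{gap}(r)}$ and $\mathrm{AUDC}(r)-\mathrm{AUDC}^*\le4\sqrt{\operatorname{gap}(r)}$.

## 3 Token-level deferral without teacher forcing

The teacher forcing assumption cannot simply be dropped from the existing theorem. Proofs for this section are in Appendix B.

**Proposition 3.1.** For every $L$, there is an instance satisfying the assumptions of Rayan and Tewari with the following property. For any classification-calibrated $\phi$, every sequence of rejectors whose excess risk for (1) tends to zero eventually has deployed excess risk $\mathcal R_0-\mathcal R_0^*\ge1-4/L$.

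We therefore change the loss, and we also enlarge the rejector. A *$K$-level rejector* has level scores $\tau_1(x),\dots,\tau_{K-1}(x)$ and token scores $r_j(k,s_j)$ for $0\le k<K$. All scores lie in $[0,1]$, and we put $\tau_0=1$ and $\tau_K=0$. At threshold $\theta$, the rejector acts in two steps.

1. It selects the largest $k$ such that $\tau_0,\dots,\tau_k\ge\theta$.
2. It defers token $j$ exactly when $r_j(k,s_j)\ge\theta$.

The rejectors of Rayan and Tewari have $K=1$, up to rescaling the scores.

A *budgeted rejector* has $K=L+1$ and defers exactly $k$ tokens at level $k$. To enforce this, a token score is pinned to $0$ once $k$ tokens have been deferred. It is pinned to $1$ when all remaining tokens must be deferred to reach $k$. Deployment uses at most $2L$ scores and calls the expert only on deferred tokens.

### 3.1 Surrogate Loss

For a level $k$ and a pattern $a$, define

$$u_{k,a}=\min\big(\{\tau_0,\dots,\tau_k\}\cup\{r_j(k,s^a_j):a_j=1\}\big),$$

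$$v_{k,a}=\max\big(\{\tau_{k+1}\}\cup\{r_j(k,s^a_j):a_j=0\}\big).$$

By construction,

$$\text{the rejector selects level $k$ and pattern $a$}\iff v_{k,a}<\theta\le u_{k,a}.\tag{2}$$

For a budgeted rejector, write $u_a=u_{|a|,a}$ and $v_a=v_{|a|,a}$. With $\Phi(\tau)=(1-\sqrt{1-\tau})^2$, our surrogate is

$$\mathcal L(r,x,y)=\frac12+\frac12\sum_{a\in\{0,1\}^L}(1-\ell_a)(v_a-u_a)+\frac1{2L}\sum_{k=1}^L\Phi(\tau_k).\tag{3}$$

The first sum rewards giving long intervals to good patterns. The second charges for expert calls. No price appears in (3).

We call $r$ *ordered* if $v_a\le u_a$ for every pattern, every input and every possible sequence of tokens. Put $\theta(t)=2t-t^2$, and let $a(t)$ be the pattern selected at threshold $\theta(t)$.

**Lemma 3.2.** The loss $\mathcal L$ is jointly convex in all scores, and the ordered rejectors form a convex set. Moreover,

$$\mathcal L(r,x,y)\ge\int_0^1\big[(1-t)\ell_{a(t)}+t\,b_{a(t)}\big]\,dt,$$

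with equality when $r$ is ordered. Every budgeted rejector has an ordered version that makes the same decisions at every threshold.

Let $\mathcal S(r)=\mathbb E\,\mathcal L(r,x,y)$, and let $\mathcal S^*$ be its infimum over all budgeted rejectors. The main theorem rests on the fact that a single budgeted rejector is optimal at almost every price.

**Theorem 3.3 (Consistency).** For all deterministic $h,e$, every loss $\ell\in[0,1]$ and every distribution, $\mathcal S^*=\int_0^1\mathcal R_t^*\,dt$. For any budgeted rejector $r$, with $\delta=\mathcal S(r)-\mathcal S^*$,

$$\operatorname{gap}(r)\le\int_0^1\big[\mathcal R_t(r,\theta(t))-\mathcal R_t^*\big]\,dt\le\delta .\tag{4}$$

Thus $\mathcal L$ is curve consistent, and

$$\sup_{t\in[0,1]}D_r(t)\le2\sqrt\delta,\qquad \mathrm{AUDC}(r)-\mathrm{AUDC}^*\le4\sqrt\delta .$$

Furthermore, let $T$ be uniform on a subinterval of $[0,1]$ that has length $w>0$ and contains $t$. The policy with threshold $\theta(T)$ has excess $\mathcal R_t$-risk at most $\delta/w+w$.

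**Remark.** The sum in (3) can be restricted to any family $\mathcal A(x)$ that contains the zero pattern. Apply the theorem with $\ell_a$ raised to $1$ outside $\mathcal A(x)$. Those terms vanish from (3), those patterns are dominated by the zero pattern, and the true risk is at most the modified risk. The bounds therefore hold relative to the best policy that uses $\mathcal A(x)$.

For example, deferring at most $m$ contiguous spans requires $O(L^{2m})$ terms. As another example, suppose that $\ell_a$ depends on $a$ only through the output, and that $h$ and $e$ disagree at most $m$ times along each output. Deferring where they agree is then useless, so $2^m$ terms suffice to compete with all policies.

### 3.2 Generalization Bounds

In general, evaluating (3) takes $2^L-1$ expert queries. To reduce this, draw a set $A$ of patterns, independently of $(x,y)$, that contains each pattern with the same probability $p>0$. Define

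$$\mathcal L^A(r,x,y)=\frac12+\frac12\sum_{a\in A}(1-\ell_a)(v_a-u_a)+\frac p{2L}\sum_{k=1}^L\Phi(\tau_k).\tag{5}$$

This loss is convex. On ordered rejectors it lies in $[0,1]$, because the intervals in (2) partition $(0,1]$. Since $\mathbb E_A\mathcal L^A=p\mathcal L+(1-p)/2$, its excess risk is $p$ times that of (3). In particular, one uniformly random pattern gives a curve consistent surrogate with at most $L$ queries, the number used by (1).

Regard a rejector as a single function on the disjoint union of the domains of its scores.

**Theorem 3.4.** Let $\mathcal F$ be a class of ordered budgeted rejectors. Suppose that the sets $\{r\ge\theta\}$, for $r\in\mathcal F$ and $\theta\in(0,1]$, have VC dimension at most $d$. Let $\hat r$ minimize the average of (5) over $\mathcal F$ on $n$ independent copies of $(x,y,A)$. With probability at least $1-\eta$,

$$\mathcal S(\hat r)-\inf_{r\in\mathcal F}\mathcal S(r)\le11\sqrt{\frac{\Lambda}{pn}},\qquad \Lambda=d\log\big(n(L+1)2^L\big)+\log\frac6\eta .$$

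Consequently, $\operatorname{gap}(\hat r)\le11\sqrt{\Lambda/(pn)}+\inf_{\mathcal F}\mathcal S-\mathcal S^*$.

By Lemma 3.2, $\mathcal S$ equals the price-averaged deployed risk on $\mathcal F$. The first bound therefore compares deployed risks directly, even when $\mathcal F$ is misspecified.

## 4 Token-level deferral with random experts

We now let $h$ and $e$ depend on a hidden variable $\omega$, which may be correlated with $(x,y)$ in any way. This covers sampled decoding and human experts who know something about the label. Policies still see only the history.

A budget announced in advance may now be suboptimal, so we let the levels stand for prices. Fix $t_0,\dots,t_{K-1}\in[0,1]$ and $\tau_k\equiv1-k/K$, and pin no scores. The surrogate is

$$\mathcal L^{\rm grid}=1+\sum_{k=0}^{K-1}\sum_{a\in\{0,1\}^L}\big(1-(1-t_k)\ell_a-t_kb_a\big)(v_{k,a}-u_{k,a}).\tag{6}$$

Its sum over patterns can be subsampled as before. Let $\pi_k$ be the policy that runs $r$ with a threshold uniform on $(\tau_{k+1},\tau_k]$.

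**Theorem 4.1 (Consistency).** The loss (6) is jointly convex in the token scores. If $r$ has excess risk $\delta$ for (6), then:

(a) $\frac1K\sum_k\big[\mathcal R_{t_k}(\pi_k)-\mathcal R^*_{t_k}\big]\le\delta$.

(b) If $t_k=(k+\frac12)/K$, then $\operatorname{gap}(r)\le\delta+\frac1{4K^2}$.

(c) If $K=1$, the following deterministic policy has excess $\mathcal R_{t_0}$-risk at most $2^L\delta$. Start with the interval $(0,1]$. At each token, split the current interval into the thresholds that defer and those that keep. Follow the longer part, deferring on ties.

Take $K=1$ and $t_0=0$. Part (c) then gives classical Bayes consistency for the objective of Rayan and Tewari without teacher forcing, using a fixed deterministic decoder. Part (a) reduces the constant to $1$ with one random threshold. The proof is in Appendix C.

## 5 Lower bounds

The proofs for this section are in Appendix D.

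### 5.1 Influence of the number of levels

The next theorem limits what a rejector can represent, so it applies to every training method.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. For each $K\ge1$, there is an instance on which every $K$-level rejector has $\operatorname{gap}(r)\ge c/K^2$. The instance can be chosen in either of two ways:

(a) with deterministic $h,e$ and any length $L\ge8K+1$;

(b) with a random expert and $L=3$.

Thus the $L+1$ levels in Theorem 3.3 are optimal up to a constant factor, and so is the term $1/(4K^2)$ in Theorem 4.1. The case $K=1$ shows that no surrogate can make the original token-level rejector curve consistent for all sequence losses.

### 5.2 Influence of large $L$

Subsampling weakens the excess risk bound. We show that no other surrogate avoids this.

Fix $h$ and $\ell$. A *$q$-query surrogate* has an arbitrary set of reports $\rho$, such as rejectors. Given $(x,y)$, it makes at most $q$ expert queries. These may be random and adaptive, but may not depend on $\rho$. It then assigns each report a loss in $[0,1]$, using $(x,y)$, its own randomness and the expert's answers. The bounded range rules out improving a bound by rescaling. Convexity is not required.

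A *decoder* maps $(\rho,t)$ to a policy and may depend on $\delta$. Consider its largest excess $\mathcal R_t$-risk over all deterministic experts, all distributions, all $t$, and all reports with surrogate excess risk at most $\delta$. Let $\Gamma(\delta)$ be the infimum of this quantity over decoders.

**Theorem 5.2.** Let $2L\le q\le2^L$. For every $h$ and $\ell$, a suitable choice of $A$ makes (5), on the ordered rejectors, a convex $q$-query surrogate with

$$\Gamma(\delta)\le4\min\Big\{1,\sqrt{2^L\delta/q}\Big\}\qquad\text{for all }\delta>0 .$$

Conversely, there are a finite vocabulary, a predictor and a loss for which every $q$-query surrogate has

$$\Gamma(\delta)\ge\frac1{108}\min\Big\{1,\sqrt{2^L\delta/q}\Big\}\qquad\text{for all }\delta>0 .$$

## 6 Related Works

*Learning to defer* has consistent surrogates for a single decision with one or several experts (Mozannar and Sontag, 2020; Mao et al., 2023). Our starting point is the sequential extension of Rayan and Tewari (2025). The closest later result is due to Liu et al. (2026), who prove Bayes consistency for a $T$-stage cascade at fixed costs, with a tight calibration constant proportional to $2^{T-1}$. They also train the classifiers, which we do not. Their loss multiplies soft decisions and is not jointly convex. A cascade also decides only when to stop, whereas token-level deferral branches at every step.

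*Routing at all prices* is understood for a single decision, where one can plug in estimates of each model's loss (Jitkrittum et al., 2023; Somerstep et al., 2025). The property that one score serves all prices is Whittle's (1988) indexability. Theorem 5.1 measures how far token-level deferral is from having it. Including a budget in the state is standard in constrained control (Boutilier and Lu, 2016).

*Imitation and policy search* study the mismatch between training and deployment contexts (Ross et al., 2011), including the harm caused by teachers with privileged information (Weihs et al., 2021). Proposition 3.1 is an instance of that harm. Xiong et al. (2026) prove a related impossibility result for token-level routing. Stagewise methods such as that of Bagnell et al. (2003) solve a separate problem at each position, for one fixed objective. The counting argument in Theorem 3.4 follows the trajectory trees of Kearns et al. (1999).

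*Multi-stage surrogates* have been studied for treatment regimes. Zhao et al. (2015) use a minimum of stagewise margins, which resembles our $u_{k,a}$. Laha et al. (2021, 2025) show that this loss and broad classes of smooth convex losses are inconsistent, and they propose non-convex ones. Our losses are nonsmooth and use a different decoder, so those results do not apply. Our construction combines three known ideas:

- Expected loss is linear in path probabilities, as in the sequence form (von Stengel, 1996).
- One uniform variable can select a path through nested intervals, as in arithmetic sampling (Vilnis et al., 2023).
- Integrating decision losses over costs produces a scoring rule (Schervish, 1989).

*Lower bounds on calibration* are known for particular structured surrogates (Osokin et al., 2017) and for smooth, strongly convex losses (Frongillo and Waggoner, 2021). Theorem 5.2 makes no assumption on the shape of the loss. Its proof adds a curvature argument to the familiar device of hiding one good path in a tree.

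## 7 Discussion

Convex training can be consistent for deployed token-level deferral along the entire deferral curve. We have determined, up to constants, how many levels and how many expert queries this requires in the worst case.

The results have limitations. The bounds that are free of $L$ use the full sum over patterns and a tuned or random threshold. The lower bound in Theorem 5.2 uses a sequence-level loss and a very large vocabulary, and it does not cover queries that adapt to the rejector during training. We have not tested the losses empirically. A natural next step is to identify properties of real predictor and expert pairs, beyond rare disagreement, that make polynomially many queries sufficient.

## A Proof of Lemma 2.2

For each policy, $t\mapsto\mathcal R_t(\pi)$ is affine with slope in $[-1,1]$. Infima of such functions are concave and $1$-Lipschitz. Hence $D_r$ is $2$-Lipschitz, with values in $[0,1]$.

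Let $T$ be uniform on a subinterval of $[0,1]$ of length $w$ that contains $t$. Then $\mathbb E|T-t|\le w/2$, so

$$D_r(t)\le\mathbb E D_r(T)+w\le\operatorname{gap}(r)/w+w .$$

Taking $w=\sqrt{\operatorname{gap}(r)}$, or $w\to0$ if the gap is zero, proves the first claim.

Now fix $\epsilon>\sup_tD_r(t)$ and a policy with expected fee and loss $(b,\ell)$. Let $C$ be the convex hull of the fee and loss pairs attained by $r$. Suppose that $C$ misses the open quadrant $\{b'<b+\epsilon,\ \ell'<\ell+\epsilon\}$. A separating line then has a nonnegative normal, which we scale to $(t,1-t)$. For every $\theta$,

$$\mathcal R_t(r,\theta)\ge(1-t)\ell+tb+\epsilon\ge\mathcal R_t^*+\epsilon,$$

which contradicts the choice of $\epsilon$. Therefore $F_r(\beta+\epsilon)\le F^*(\beta)+\epsilon$ for all $\beta\ge0$. Integrating, and using $F_r\le1$ on $[0,\epsilon]$, gives $\mathrm{AUDC}(r)\le\mathrm{AUDC}^*+2\epsilon$. Let $\epsilon$ decrease to $\sup_tD_r(t)$. ∎

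## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

Take a single input, tokens $\{0,1\}$, $h\equiv0$ and $e\equiv1$. Keeping token $j$ costs $\mathbf 1[y_j\ne0]$, and deferring it costs $\mathbf 1[y_j\ne1]+\frac14$. Let $y=1^N0^{L-N}$, where $\mathbb P(N\ge j)=(2/3)^j$ for $0\le j\le L$. Then $\mathbb EN\le2$.

The oracle defers exactly when $y_j=1$, so the teacher-forced context is $y_{<j}$. Each context $1^{j-1}$ has positive probability. There, keeping has conditional cost $2/3$ and deferring has conditional cost $7/12$. By Theorem 3.2 of Rayan and Tewari, the rejectors must eventually defer at all $L$ of these contexts.

When deployed, such a rejector outputs $1^L$. Its expected average charge is $\frac54-\mathbb EN/L\ge\frac54-\frac2L$. Never deferring costs $\mathbb EN/L\le\frac2L$. After division by $\max(\bar l,\bar C)=\frac54$, the excess is at least $1-\frac{16}{5L}$. ∎

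### B.2 Proof of Lemma 3.2

*Convexity.* The function $v_a-u_a$ is a maximum of scores minus a minimum of scores, so it is convex. Its coefficient $1-\ell_a$ is nonnegative. The function $\Phi(\tau)=2-\tau-2\sqrt{1-\tau}$ is convex and increasing on $[0,1]$. Hence $\mathcal L$ is convex, as is the set defined by the constraints $v_a-u_a\le0$.

*The inequality.* Since $d\theta=2(1-t)\,dt$, equation (2) gives

$$\int_0^1(1-t)\ell_{a(t)}\,dt=\frac12-\frac12\sum_a(1-\ell_a)(u_a-v_a)_+ .\tag{7}$$

Put $\bar\tau_k=\min_{i\le k}\tau_i$. We have $|a(t)|\ge k$ exactly when $\theta(t)\le\bar\tau_k$, that is, when $t\le1-\sqrt{1-\bar\tau_k}$. Thus

$$\int_0^1t\,b_{a(t)}\,dt=\frac1{2L}\sum_{k=1}^L\Phi(\bar\tau_k).\tag{8}$$

The inequality follows from $(u_a-v_a)_+\ge u_a-v_a$ and $\bar\tau_k\le\tau_k$. If $r$ is ordered, the first of these is an equality. So is the second, because $\tau_{k+1}\le v_a\le u_a\le\tau_k$ whenever $|a|=k$.

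*The ordered version.* View the rejector as a tree of comparisons with $\theta$, first of level scores and then of token scores. Descend the tree while maintaining endpoints $v\le u$, initially $0$ and $1$. Replace each unpinned score by its projection onto $[v,u]$. On the branch where the score is at least $\theta$, set $u$ to the projected score. On the other branch, set $v$ to it. Pinned scores change neither endpoint.

For $\theta\in(v,u]$, projection does not alter the outcome of the comparison. By induction, $(v,u]$ is exactly the set of thresholds that reach the current node, for both the old and the new rejector. At the leaf $a$, the endpoints are the new $v_a$ and $u_a$, so $v_a\le u_a$. Each new score depends only on scores along the path to its node, so it is a function of the level and the history. We call this operation *clipping*. ∎

### B.3 Proof of Theorem 3.3

Let $\mu_a(x)=\mathbb E[\ell_a\mid x]$. Since $h$ and $e$ are deterministic, the pattern chosen by any policy is independent of $y$ given $x$. Any choice of pattern as a function of $x$ is also a policy. Hence

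$$\mathcal R_t^*=\mathbb E\min_a\big[(1-t)\mu_a(x)+tb_a\big].$$

By Lemma 3.2, every budgeted rejector satisfies

$$\mathcal S(r)\ge\int_0^1\mathcal R_t(r,\theta(t))\,dt\ge\int_0^1\mathcal R_t^*\,dt .\tag{9}$$

We construct one that attains equality. Fix $x$. Let $a^k$ be the lexicographically first minimizer of $\mu_a$ subject to $|a|=k$. For $t<1$, let $k(t)$ be the largest minimizer of $\mu_{a^k}+\lambda k/L$, where $\lambda=t/(1-t)$. Then $a^{k(t)}$ is optimal at $t$.

If $k$ is optimal at $\lambda$ and $k'$ is optimal at $\lambda'>\lambda$, adding the two optimality inequalities gives $(\lambda'-\lambda)(k'-k)\le0$. Hence $k(t)$ is nonincreasing. For $1\le k\le L$, set

$$T_k=\sup\big(\{0\}\cup\{t\in[0,1):k(t)\ge k\}\big),\qquad \tau_k=\theta(T_k).$$

The supremum may be taken over rational $t$, so $\tau_k$ is measurable in $x$. Set every unpinned token score at level $k$ and position $j$ to $a_j^k$.

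For every $t\in(0,1)$ outside $\{T_1,\dots,T_L\}$, this rejector selects level $k(t)$ at threshold $\theta(t)$ and then follows $a^{k(t)}$. Its ordered version therefore attains equality throughout (9), by Lemma 3.2 and Fubini's theorem. This proves the formula for $\mathcal S^*$. Subtracting it from (9) gives (4), and Lemma 2.2 gives the two consequences.

Finally, the excess risk of a fixed policy is $2$-Lipschitz in $t$, and the integrand in (4) is nonnegative. Therefore

$$\mathbb E\,\mathcal R_t(r,\theta(T))-\mathcal R_t^*\le\mathbb E\big[\mathcal R_T(r,\theta(T))-\mathcal R_T^*\big]+2\,\mathbb E|T-t|\le\delta/w+w.\qquad∎$$

### B.4 Proof of Theorem 3.4

Write $W_a=1-\ell_a$. For ordered $r$, the calculations in (7) and (8) give

$$\frac12+\frac{\mathcal L^A-\frac12}{p}=\int_0^1\Big[(1-t)\Big(1-W_{a(t)}\frac{\mathbf 1[a(t)\in A]}{p}\Big)+t\,b_{a(t)}\Big]dt .\tag{10}$$

This quantity has mean $\mathcal S(r)$, and $\hat r$ minimizes its sample average.

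Let $a^{(i)}$ be the pattern selected on example $i$ by $(r,\theta)$. Define three suprema over $(r,\theta)$. Let $E_1$ and $E_2$ be the largest absolute deviations of the sample averages of $W_{a^{(i)}}$ and $b_{a^{(i)}}$ from their means. Let

$$E_3=\sup_{r,\theta}\Big|\frac1n\sum_iW_{a^{(i)}}\Big(\frac{\mathbf 1[a^{(i)}\in A_i]}p-1\Big)\Big|.$$

The sample average of (10) is uniformly within $(E_1+E_2+E_3)/2$ of $\mathcal S(r)$. Hence $\mathcal S(\hat r)-\inf_{\mathcal F}\mathcal S\le E_1+E_2+E_3$.

Each input has at most $L+(L+1)(2^L-1)=(L+1)2^L-1$ arguments at which a score can be evaluated. Sauer's lemma bounds the number of sign patterns on $N$ points by $(N+1)^d$. So the vector $(a^{(i)})_{i\le n}$ takes at most $G=(n(L+1)2^L)^d$ values.

We use a standard consequence of symmetrization, Massart's lemma and McDiarmid's inequality (Mohri et al., 2018, Chapter 3). If a $[0,1]$-valued class has at most $G$ restrictions to any $n$ points, then with probability at least $1-\eta/3$ its uniform deviation is at most

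$$2\sqrt{2\log(2G)/n}+\sqrt{\log(3/\eta)/(2n)}\le4\sqrt{\Lambda/n}.$$

This bounds each of $E_1$ and $E_2$.

For $E_3$, condition on the examples and fix one of the at most $G$ vectors. The summands are independent and centered, with absolute value and variance at most $1/p$. Bernstein's inequality (Boucheron et al., 2013, Chapter 2) bounds the absolute value of their average by $\sqrt{2\Lambda/(pn)}+2\Lambda/(3pn)$, except with probability $2e^{-\Lambda}=\eta/(3G)$. A union bound extends this to $E_3$.

If $\Lambda\le pn$, the three bounds sum to at most $11\sqrt{\Lambda/(pn)}$. Otherwise the claim is trivial, because $\mathcal S\in[0,1]$ on $\mathcal F$. The bound on the gap follows from (4). ∎

## C Proof of Theorem 4.1

We first describe the optimal policy at a fixed $t$. For a prefix $\alpha$ of length $j-1<L$, let $\mathcal G_\alpha$ be the $\sigma$-field generated by the history $s_j$ obtained by following $\alpha$. For full patterns put $V_a=(1-t)\ell_a+tb_a$. Define recursively

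$$Q_{\alpha i}=\mathbb E[V_{\alpha i}\mid\mathcal G_\alpha]\quad(i=0,1),\qquad V_\alpha=\min(Q_{\alpha0},Q_{\alpha1}).$$

For a policy $\pi$, let $z_\alpha$ be the conditional probability, given $(x,y,\omega)$, that its pattern starts with $\alpha$. Then $z_{\alpha i}$ is $\mathcal G_\alpha$-measurable and $z_{\alpha0}+z_{\alpha1}=z_\alpha$. In particular, $\mathbb E[z_{\alpha i}Q_{\alpha i}]=\mathbb E[z_{\alpha i}V_{\alpha i}]$. Telescoping gives the performance difference identity (cf. Kakade and Langford, 2002)

$$\mathcal R_t(\pi)-\mathbb EV_\emptyset=\sum_{\alpha,i}\mathbb E\big[z_{\alpha i}(Q_{\alpha i}-V_\alpha)\big].\tag{11}$$

Every term is nonnegative, and all terms vanish for the deterministic policy that minimizes $Q_{\alpha i}$. That policy is therefore optimal, and $\mathcal R_t^*=\mathbb EV_\emptyset$.

**(a)** The coefficients in (6) are nonnegative, so the loss is convex. By (2), the lengths $(u_{k,a}-v_{k,a})_+$ sum to $1/K$ at each level, and $\pi_k$ selects $a$ with conditional probability $K(u_{k,a}-v_{k,a})_+$. Hence

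$$\mathbb E\,\mathcal L^{\rm grid}\ge\frac1K\sum_k\mathcal R_{t_k}(\pi_k),$$

with equality if $v_{k,a}\le u_{k,a}$ for all $k$ and $a$.

At level $k$, take as scores the $\{0,1\}$-valued decisions of the optimal policy for $t_k$, and clip as in Appendix B.2. Clipping uses only the history, and it leaves the decreasing level scores unchanged. The resulting rejector has risk $\frac1K\sum_k\mathcal R^*_{t_k}$. This is therefore the optimal surrogate risk, and (a) follows.

**(b)** Let $J_k=[k/K,(k+1)/K]$. We have $D_r(t)\le\mathcal R_t(\pi_k)-\mathcal R_t^*$, and $\mathcal R_t(\pi_k)$ is affine in $t$. Integrating over each $J_k$ and using (a) gives

$$\operatorname{gap}(r)\le\delta+\sum_k\int_{J_k}(\mathcal R^*_{t_k}-\mathcal R^*_t)\,dt .$$

Let $\sigma_k$ be the total decrease in slope of the concave function $\mathcal R^*_t$ over the interior of $J_k$. For $0\le s\le1/(2K)$,

$$2\mathcal R^*_{t_k}-\mathcal R^*_{t_k-s}-\mathcal R^*_{t_k+s}\le s\sigma_k .$$

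So the $k$th integral is at most $\sigma_k/(8K^2)$. All slopes lie in $[-1,1]$, which gives $\sum_k\sigma_k\le2$ and proves (b).

**(c)** For $\pi_0$, the quantity $z_\alpha$ is the length of the interval of thresholds that lead to $\alpha$. The deterministic policy retains at least half of this interval at each step. Its own $z_\alpha\in\{0,1\}$ is thus at most $2^L$ times that of $\pi_0$. Compare (11) term by term and apply (a). ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Let $x$ be uniform on $\{0,1\}^{8K}$, and put $m=8K+1$. We work with the objective $\ell+\lambda b$. Both instances will have disjoint intervals $I_1,\dots,I_{8K}\subset[0,2]$, each of length $w$, with the following property.

> $(\ast)$ For every $x$, every $i$ and every $\lambda\in I_i$, a policy whose first decision differs from $x_i$ has conditional excess risk at least $\gamma$.

We first show that $(\ast)$ implies $\operatorname{gap}(r)\ge Kw\gamma/27$.

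For fixed $x$, the levels divide the thresholds into at most $K$ intervals. On each interval, the first decision changes at most once. So it changes at most $2K-1$ times as $\theta$ increases.

Fix thresholds $\theta_1,\dots,\theta_{8K}$ and sort the indices by threshold. In this order, the bits $x_i$ change $(8K-1)/2$ times in expectation. Altering one bit affects at most two changes. The expected number of indices $i$ for which the first decision at $\theta_i$ differs from $x_i$ is therefore at least

$$\tfrac12\big[(8K-1)/2-(2K-1)\big]\ge K .$$

The excess risk for $\ell+\lambda b$, minimized over thresholds, is $\widetilde D(\lambda)=(1+\lambda)D_r(\lambda/(1+\lambda))$. By $(\ast)$, we have $\sum_i\widetilde D(\lambda_i)\ge K\gamma$ for all choices $\lambda_i\in I_i$. Averaging over these choices gives

$$\operatorname{gap}(r)=\int_0^\infty\frac{\widetilde D(\lambda)}{(1+\lambda)^3}\,d\lambda\ge\frac{Kw\gamma}{27}.$$

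It remains to construct instances with $w=\Omega(1/K)$ and $\gamma=\Omega(1/K^2)$.

**(a)** Take $h\equiv0$, $e\equiv1$ and $g=\lfloor L/m\rfloor/L\in[\frac1{2m},\frac1m]$. Let $\ell_a=(1-b_a)^2$ if $b_a=ig$ and $a_1=x_i$ for some $1\le i\le8K$. Let $\ell_a=1$ otherwise. Patterns of the first kind exist for every $i$, because $1\le igL\le L-1$.

With $b^*=1-\lambda/2$, a pattern of the first kind costs $(b_a-b^*)^2+1-(b^*)^2$. Any other pattern costs at least $1$, which is the value of this expression at $b_a=0$.

Let $I_i=\{\lambda:|b^*-ig|\le g/4\}$, so that $w=g$. For $\lambda\in I_i$, the first decision $x_i$ allows a squared term of at most $(g/4)^2$. The other first decision forces at least $(3g/4)^2$. Thus $(\ast)$ holds with $\gamma=g^2/2$.

**(b)** Let the label be a number $U$, uniform on $[0,\frac13]$ and independent of $x$. Put $\omega=U$, $g=1/(3m)$ and $h\equiv0$. At position 1, the expert reports the cell containing $U$ in the partition with cut points $\{ig:x_i=1\}$. At position 2, it does the same with cut points $\{ig:x_i=0\}$. The loss is $1$ if $a_1=a_2$, and $(1-a_3)U$ otherwise.

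Write $\xi=\lambda/3$ and let $I_i=\{\lambda:|\xi-ig|\le g/4\}$. Then $w=3g/2$, and $\xi\le\frac13$ on every $I_i$. A pattern with $a_1\ne a_2$ costs $\xi+(1-a_3)U+a_3\xi\le\frac23$, so choosing $a_2=a_1$ is never optimal.

Given $a_1$, the best third decision defers on the cells whose midpoint exceeds $\xi$. It thus defers exactly when $U>z$, where $z$ is a cut point or endpoint of the reported partition. Any rule of this form has expected cost

$$\xi+\mathbb E\min(U,\xi)+\tfrac32(z-\xi)^2 .$$

If $a_1=x_i$, then $z=ig$ is available. Otherwise every available $z$ is a different multiple of $g$. Thus $(\ast)$ holds with $\gamma=\frac32\big[(3g/4)^2-(g/4)^2\big]=3g^2/4$. ∎

### D.2 Proof of Theorem 5.2

**Upper bound.** Let $m=\lfloor\log_2(q/2)\rfloor$. Draw a uniform prefix of length $L-m$, and let $A$ consist of all its extensions. Evaluating (5) takes at most $(L-m)+2^m-1\le q$ queries, and $p=2^{m-L}\ge q/2^{L+2}$.

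By Appendix B.3, the optimal risk is attained by an ordered rejector. So excess risk $\delta$ for (5) means excess risk $\delta/p$ for (3). If $\delta\le p$, the random threshold in Theorem 3.3 with $w=\sqrt{\delta/p}$ has excess risk at most $2\sqrt{\delta/p}\le4\sqrt{2^L\delta/q}$. Excess risk never exceeds $1$, which covers the remaining cases.

**Lower bound.** Put $\kappa=8q/2^L$ and $M=\lceil1/\kappa\rceil$. There is one input, and $h\equiv0$. The vocabulary contains $0$, $1$ and special tokens $\star_1,\dots,\star_M$. It also contains one token for each vector $Y\in\{0,1\}^M$, and the label carries such a vector. The loss is $1-Y_i$ if the last output token is $\star_i$, and $1$ otherwise.

Fix a $q$-query surrogate, a number $\delta>0$ and a decoder.

*Step 1: a coordinate that barely affects the optimal surrogate risk.* Let $H_0(P)\in[0,1]$ be the optimal surrogate risk when $Y\sim P$ and the expert is $e_0\equiv1$. Take $Y$ uniform, and let $P^{(i)}$ be its conditional law given $Y_1,\dots,Y_i$.

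The $M$ differences $\mathbb EH_0(P^{(i-1)})-\mathbb EH_0(P^{(i)})$ sum to at most $1$. So there are an index $i$ and values of $Y_1,\dots,Y_{i-1}$ such that

$$H_0(P_{1/2})-\tfrac12\big[H_0(P_0)+H_0(P_1)\big]\le1/M\le\kappa .$$

Here $P_\mu$ fixes those values, draws $Y_i\sim\mathrm{Bernoulli}(\mu)$, and draws the later coordinates independently and uniformly.

*Step 2: a context that is rarely queried.* At least $2^{L-2}$ contexts $z\in\{0,1\}^{L-1}$ have $|z|\ge(L-1)/2$. Under $(P_{1/2},e_0)$, one such $z$ is queried with probability at most $q/2^{L-2}=\kappa/2$. Since $P_\mu\le2P_{1/2}$, this probability is at most $\kappa$ under every $(P_\mu,e_0)$.

Let $e$ agree with $e_0$ except that it returns $\star_i$ at $z$. Runs with $e$ and $e_0$ that share their randomness coincide until $z$ is queried. The risk of each report therefore changes by at most $\kappa$. Writing $H(\mu)$ for the optimal surrogate risk under $(P_\mu,e)$, we obtain

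$$2H(\tfrac12)-H(0)-H(1)\le6\kappa .$$

*Step 3: a report that is nearly optimal for two distributions.* Let $N=\lceil\sqrt{8\kappa/\delta}\rceil$ and $\mu_j=j/(2N)$. Put $d_j=2H(\mu_j)-H(\mu_{j-1})-H(\mu_{j+1})$. Summation by parts gives

$$\sum_{j=1}^{2N-1}\min(j,2N-j)\,d_j=2H(\tfrac12)-H(0)-H(1).$$

The weights sum to $N^2$, so some $j$ has $d_j\le6\kappa/N^2$.

Choose a report $\rho$ whose risk at $\mu_j$ is within $\kappa/N^2$ of $H(\mu_j)$. Its risk is affine in $\mu$. Hence its excess risks at $\mu_{j-1}$ and $\mu_{j+1}$ sum to at most $d_j+2\kappa/N^2\le\delta$. Both are nonnegative, so each is at most $\delta$.

*Step 4: a price that separates the two distributions.* The only pattern that produces $\star_i$ is $(z,1)$, and its fee is $b\ge\frac12$. Take $t=\mu_j/(\mu_j+b)$, so that $tb=(1-t)\mu_j$ and $1-t\ge\frac13$.

Under $P_\mu$, the pattern $(z,1)$ has risk $(1-t)(1+\mu_j-\mu)$. The zero pattern has risk $1-t$, and all remaining patterns have at least that risk.

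The policy decoded from $(\rho,t)$ selects $(z,1)$ with a probability that does not depend on $\mu$. If this probability is at least $\frac12$, take $\mu=\mu_{j-1}$. Otherwise take $\mu=\mu_{j+1}$. In either case the excess risk is at least

$$\frac12\cdot\frac{1-t}{2N}\ge\frac1{12N}.$$

Finally, $N=\big\lceil8\sqrt{q/(2^L\delta)}\,\big\rceil\le9\max\big\{1,\sqrt{q/(2^L\delta)}\big\}$, which gives the stated bound. ∎
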